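\documentclass{article}
\usepackage{amsmath,amssymb,enumerate}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{problem}{Problem}

\newcommand{\qf}[2]{\langle #1\rangle_{#2}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cX}{\mathcal{X}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{A Necessary and Sufficient Condition for Guaranteed Cost Leader-follower Tracking of Identical Linear Systems with Linear Dynamic Uncertain Coupling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies guaranteed cost leader-follower tracking for identical linear subsystems that interact through uncertain causal linear operators. The operators satisfy integral quadratic constraints (IQCs) with a common output matrix, and prescribed groups of edges may share an operator. The interconnection and communication graphs may be directed and unrelated, provided that information from the leader reaches every follower. We show that a static relative-state protocol with finite worst-case cost exists if and only if one linear matrix inequality, of size independent of the number $N$ of followers, is feasible. If it is infeasible, no causal controller, even a centralized and nonlinear one, achieves finite worst-case cost from all initial states. For identical coupling, the condition is that the spectral radius of the interconnection Laplacian times the optimal $H_\infty$ level of one subsystem is less than one. An example shows that the sufficient condition of Cheng and Ugrinovskii can miss this threshold by a factor of order at least $\sqrt N$. Also, for the worst unit initial error, the cost of the best protocol is at most a constant times the optimal causal cost against coupling that is $\theta>1$ times stronger. The constant depends only on the graphs, on $\theta$ and on the subsystem order.

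\vspace{0.5cm}
Keywords: Interconnected systems, leader-follower tracking, guaranteed cost control, integral quadratic constraints, performance limitations.
\end{abstract}

\section{Introduction}

Networks of dynamical systems that must agree on a common motion arise in vehicle formations, power systems and sensor arrays. Consensus protocols suit these applications because each subsystem needs only its state relative to a few neighbors \citep{Olfati2007}. In the leader-follower version of the problem, one uncontrolled subsystem generates the motion and the others must reproduce it.

The robustness of such protocols has been studied in depth when only one graph is present. \citet{Trentelman2013} consider additive dynamic perturbations of the agents, and \citet{Zelazo2017} consider integrators with uncertain edge weights. \citet{Li2012} treat local norm-bounded uncertainty and undirected communication. They prove that quadratic stabilizability by a static protocol is equivalent to one linear matrix inequality (LMI) of the size of a single agent.

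Physical interconnections introduce a second graph. If the two graphs are described by the same matrix, or by commuting matrices, the network can still be split into modes \citep{Massioni2009,Turan2021}. For known coupling in discrete time, \citet{Turan2021} obtain in this way several sufficient conditions and a separate necessary one. For uncertain dynamic coupling and unrelated graphs, the closest result to ours is Theorem~1 of \citet{Cheng2015}. It describes the coupling by integral quadratic constraints (IQCs), and shows that a guaranteed cost protocol exists if $N$ coupled LMIs are feasible, where $N$ is the number of followers. There are extensions to directed graphs \citep{Cheng2013} and to parameter varying subsystems \citep{Cheng2015b}. These conditions are sufficient only. When they fail, one cannot tell whether the cause is the test, the form of the protocol, or the plant.

The main contribution of this paper settles that question for the problem of \citet{Cheng2015}. We give one LMI, of the size of a single subsystem, that is necessary and sufficient for the existence of a guaranteed cost protocol. The same LMI is necessary for arbitrary causal controllers. The physical network enters it through one number, which for identical coupling is the spectral radius of the interconnection Laplacian. The communication graph does not affect solvability, as long as the leader reaches every follower. The result allows directed graphs and nonidentical coupling operators, provided their IQCs have a common output matrix.

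We also compare costs. For the worst unit initial error, the cost of the best static protocol is at most a constant times that of the best causal controller facing coupling stronger by a fixed factor $\theta>1$. The constant depends on $\theta$, the graphs and the subsystem order, but not on the subsystem matrices or the cost weights.

Several ingredients are known. Gains of the form $-cR^{-1}B_1'Y^{-1}$ are standard \citep{Li2012}, and our Lyapunov function is motivated by the two-time-scale analysis of high gain feedback \citep{Kokotovic1986}. Matrix scalings for repeated uncertainty come from structured singular value theory \citep{Packard1993}. Destabilizing operators that store a signal and release its energy later go back to \citet{Megretski1993} and \citet{Shamma1994}. \citet{Savkin1995} showed that nonlinear control does not improve absolute stabilizability under structured IQCs. Their uncertainties may be nonlinear and their controllers are centralized. Here the destabilizing operators must be linear and shared between edges, and the stabilizing controller must be a consensus protocol with one common gain.

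Section~\ref{formulation} formulates the problem and introduces an associated problem for one subsystem. Section~\ref{main} states the main results. A design procedure and an example follow in Sections~\ref{algorithm} and~\ref{example}, and Section~\ref{conclusions} concludes. Proofs are collected in the Appendix.

\section{Problem Formulation and Preliminaries}\label{formulation}

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm of a matrix or the $L_2$ norm of a signal, and $\|\cdot\|_F$ for the Frobenius norm. Also, $\rho(\cdot)$ is the spectral radius, $M^+$ is the pseudoinverse, and $\one$ is a vector of ones. Subsystem matrices act blockwise on stacked vectors $y=[y_1'\ \ldots\ y_N']'$; for instance, $Cy$ means $(I_N\otimes C)y$. For a symmetric $N\times N$ matrix $S$, we put $\qf{y}{S}=y'(S\otimes I)y$.

\subsection{Interconnection and communication graphs}

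Node $0$ is the leader and nodes $1,\ldots,N$ are the followers. The interconnection graph is a directed graph on all these nodes, with weights $a_{ij}\ge0$, no self-loops and at least one edge. Node $j$ acts on node $i$ when $a_{ij}>0$. Each edge has a label $\ell_{ij}\in\{1,\ldots,q\}$, and edges with the same label will carry the same uncertain operator. The coupling is \emph{identical} if $q=1$. It is \emph{reciprocal} if $a_{ij}=a_{ji}$ and $\ell_{ij}=\ell_{ji}$ for all edges. Define the Laplacian matrices
\[
(\cL_\ell y)_i=\sum_{j\colon \ell_{ij}=\ell}a_{ij}(y_i-y_j),\qquad \cL=\sum_{\ell=1}^q\cL_\ell .
\]
Let $E=[\one\ \ {-I_N}]$. Since $\cL_\ell\one=0$, there is a unique $N\times N$ matrix $P_\ell$ with $E\cL_\ell=P_\ell E$. Put $P=\sum_\ell P_\ell$. The spectrum of $\cL$ consists of that of $P$ and zero, and $\tr\cL>0$. Hence $\rho(P)=\rho(\cL)>0$.

In the communication graph, follower $i$ receives information from a set $\mathcal N_i$ of other followers. We set $g_i=1$ if it also observes the leader, and $g_i=0$ otherwise. Define the matrix $H$ and the symmetric matrix $\bar H$ by
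\begin{align*}
(Hy)_i&=\sum_{j\in\mathcal N_i}(y_i-y_j)+g_iy_i,\\
y'\bar Hy&=\sum_{i=1}^N\Big(\frac12\sum_{j\in\mathcal N_i}(y_i-y_j)^2+g_iy_i^2\Big).
\end{align*}

\begin{assumption}\label{A1}
Information from the leader reaches every follower along a directed path of the communication graph.
\end{assumption}

Under this assumption $-H$ is Hurwitz \citep{Ren2005} and $\bar H>0$. The smallest and largest eigenvalues of $\bar H$ are denoted by $\underline\lambda$ and $\bar\lambda$. If communication among the followers is undirected, then $\bar H=H$.

\subsection{Problem Formulation}

The subsystems are governed by
\begin{equation}\label{plant}
\dot x_i=Ax_i+B_1u_i+B_2\sum_{j\colon a_{ij}>0}a_{ij}\,\varphi_{\ell_{ij}}(t,x_j-x_i),\qquad i=0,\ldots,N,
\end{equation}
where $x_i\in\mathbb R^n$, $u_i\in\mathbb R^p$ and $u_0\equiv0$.

\begin{assumption}\label{A2}
A matrix $C\ne0$ is given. Each $\varphi_\ell$ is a linear map from $L_{2e}^n[0,\infty)$ to $L_{2e}^m[0,\infty)$ whose value $\varphi_\ell(t,y)$ depends only on $y|_{[0,t]}$. Along some sequence of times $t\to\infty$, it satisfies
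\begin{equation}\label{IQC}
\int_0^t|\varphi_\ell(s,y)|^2ds\le\int_0^t|Cy(s)|^2ds\qquad\forall y\in L^n_{2e}[0,\infty).
\end{equation}
The set of such collections $\varphi=(\varphi_1,\ldots,\varphi_q)$ is denoted by $\Xi$.
\end{assumption}

Assumptions~\ref{A1} and~\ref{A2} are in force throughout. Applying (\ref{IQC}) to truncations of $y$ shows that it holds for every $t>0$. The protocol and the cost are
\begin{equation}\label{protocol}
u_i=-K\Big(\sum_{j\in\mathcal N_i}(x_j-x_i)+g_i(x_0-x_i)\Big),
\end{equation}
\begin{equation}\label{cost}
\cJ(u)=\int_0^\infty\big(e'(\bar H\otimes Q)e+u'(I_N\otimes R)u\big)dt .
\end{equation}
Here $Q=Q'>0$, $R=R'>0$, and $e$ and $u$ stack the tracking errors $e_i=x_0-x_i$ and the inputs of the followers.

\begin{problem}\label{prob}
Find a gain $K$ such that the protocol (\ref{protocol}) gives $\sup_\Xi\cJ(u)<\infty$ for every initial state.
\end{problem}

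For identical coupling and undirected graphs with unit weights, this is Problem~1 of \citet{Cheng2015}.

Let $\Phi_\ell$ stack the signals $\varphi_\ell(t,e_i)$, $i=1,\ldots,N$. By linearity,
\begin{equation}\label{error}
\dot e=Ae-B_1u+B_2w,\qquad w=-\sum_{\ell=1}^q(P_\ell\otimes I)\Phi_\ell ,
\end{equation}
and (\ref{protocol}) reads $u=-(H\otimes K)e$. For this feedback, or for a given $u\in L_{2e}$, equation (\ref{error}) has a unique solution on $[0,\infty)$. This follows from (\ref{IQC}) and the contraction principle, applied on consecutive intervals of a fixed small length.

We shall compare protocols with a much larger class of controllers. Given $e(0)$, a \emph{causal strategy} assigns an input $u^\varphi\in L_{2e}$ to each $\varphi\in\Xi$, subject to one rule: if $\varphi(s,\cdot)=\tilde\varphi(s,\cdot)$ for all $s<t$, then $u^\varphi=u^{\tilde\varphi}$ almost everywhere on $[0,t]$. Every well-posed causal feedback defines a strategy, whether it is centralized, nonlinear, time-varying or adaptive. A strategy may even use the past of the operators themselves.

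\subsection{Associated Control Problem for a Single Subsystem}

Let $\cP=[P_1\ \ldots\ P_q]$. A pair $(S,\nu)$ with $S=S'>0$ and $\nu>0$ is called \emph{admissible} if there are $N\times N$ matrices $S_\ell\ge0$ such that
\begin{equation}\label{adm}
\cP'S\cP\le\diag[S_1,\ldots,S_q],\qquad\sum_{\ell=1}^qS_\ell\le\nu^2S .
\end{equation}
The \emph{coupling radius} $\mu$ is the infimum of $\nu$ over all admissible pairs. It is finite and depends only on the labelled interconnection graph. Since (\ref{adm}) implies $P'SP\le\nu^2S$, we have $\mu\ge\rho(\cL)>0$.

\begin{lemma}\label{lemIQC}
For all $\varphi\in\Xi$, $t>0$, $\ell$ and $\Theta\ge0$, we have $\int_0^t\qf{\Phi_\ell}{\Theta}\,ds\le\int_0^t\qf{Ce}{\Theta}\,ds$. If $(S,\nu)$ is admissible, then
\begin{equation}\label{netIQC}
\int_0^t\qf{w}{S}\,ds\le\nu^2\int_0^t\qf{Ce}{S}\,ds .
\end{equation}
\end{lemma}

The next lemma describes $\mu$ as an eigenvalue. Dualities of this type between similarity scaling and spectral radii of matrix tuples are known; see \citet{Shalit2025}. We include a proof of the real form that we need.

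\begin{lemma}\label{lemdual}
There are real $N\times N$ matrices $V,U_1,\ldots,U_q$ such that
\begin{equation}\label{eig}
\sum_{\ell=1}^qP_\ell'VU_\ell=\mu V,\qquad\|V\|_F=1,\qquad\|U_\ell\|\le1 .
\end{equation}
\end{lemma}

Put $B=B_1R^{-1/2}$ and $\bar Q=\underline\lambda Q$. For a given $\nu$, consider the following LMI in the variables $Y=Y'>0$ and $\tau^{-1}>0$:
\begin{equation}\label{LMI}
\begin{bmatrix}
AY+YA'-BB'+\frac{\nu^2}{\tau}B_2B_2'&Y\bar Q^{1/2}&YC'\\
\bar Q^{1/2}Y&-I&0\\
CY&0&-\frac1\tau I
\end{bmatrix}<0 .
\end{equation}
By the Schur complement, it is equivalent to $\cR_{\nu,\tau}(Y)<0$, where
\[
\cR_{\nu,\tau}(Y)=AY+YA'-BB'+\frac{\nu^2}{\tau}B_2B_2'+Y(\bar Q+\tau C'C)Y .
\]
With $\hat Y=\tau Y$, this inequality becomes
\begin{equation}\label{Hinf}
A\hat Y+\hat YA'-\tau BB'+\nu^2B_2B_2'+\hat Y(C'C+\tau^{-1}\bar Q)\hat Y<0 .
\end{equation}
Since $\tau$ may be arbitrarily large, the bounded real lemma shows that (\ref{LMI}) is feasible exactly when $(A,B_1)$ is stabilizable and $\nu\gamma^*<1$. Here
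\[
\gamma^*=\inf\big\{\|C(sI-A-B_1F)^{-1}B_2\|_\infty\colon A+B_1F\text{ is Hurwitz}\big\}.
\]

When $(A,B_1)$ is stabilizable and $\tau\ge0$, let $X_\tau>0$ solve the Riccati equation
\[
A'X_\tau+X_\tau A-X_\tau BB'X_\tau+\bar Q+\tau C'C=0 .
\]
This solution is continuous in $\tau$. The following lemma turns infeasibility of (\ref{LMI}) into a lower bound on the cost of the network.

\begin{lemma}\label{lemlower}
Let $(A,B_1)$ be stabilizable and let $V$ satisfy (\ref{eig}). Suppose that $\tau=0$, or that $\tau>0$ and $\cR_{\mu,\tau}(Y)<0$ has no solution $Y>0$. Consider any $e(0)$ and any causal strategy, and let $(e^0,u^0)$ be its response to $\varphi=0$. Then
\begin{align}
\sup_\Xi\cJ(u)&\ge\int_0^\infty\big(|\bar Q^{1/2}e^0|^2+|R^{1/2}u^0|^2+\tau\qf{Ce^0}{VV'}\big)dt\label{lower1}\\
&\ge e(0)'(VV'\otimes X_\tau)e(0).\label{lower2}
\end{align}
\end{lemma}

\section{The Main Results}\label{main}

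\subsection{A Necessary and Sufficient Condition for Guaranteed Cost Tracking}

Given a solution $(Y,\tau)$ of (\ref{LMI}), put $X=Y^{-1}$, $\Gamma=B'XB$, $\delta=\|C\bar Q^{-1/2}\|$ and
\[
\beta^2=\|\Gamma^+B'XA\bar Q^{-1/2}\|^2+\nu^2\delta^2\|\Gamma^+B'XB_2\|^2 .
\]

\begin{theorem}\label{th1}
Under Assumptions~\ref{A1} and~\ref{A2}, the following statements are equivalent.
\begin{enumerate}[(a)]
\item Problem~\ref{prob} has a solution.
\item For every $e(0)$, some causal strategy gives $\sup_\Xi\cJ(u)<\infty$.
\item The LMI (\ref{LMI}) is feasible for $\nu=\mu$; that is, $(A,B_1)$ is stabilizable and $\mu\gamma^*<1$.
\end{enumerate}
If they hold, there exist an admissible pair $(S,\nu)$, a solution $(Y,\tau)$ of (\ref{LMI}) for this $\nu$, a matrix $W=W'\ge0$ and constants $c,\chi>0$ such that
\begin{align}
\chi\underline\lambda S&\ge2\bar H,\label{cond1}\\
c\big((S+W)H+H'(S+W)\big)&\ge S+4\beta^2WS^{-1}W+\frac{c^2}{\chi}H'H .\label{cond2}
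\end{align}
For any such choice, the gain $K=-cR^{-1}B_1'Y^{-1}$ solves Problem~\ref{prob}, with
\begin{equation}\label{bound}
\sup_\Xi\cJ(u)\le\chi\,e(0)'\big((S+W)\otimes Y^{-1}\big)e(0).
\end{equation}
When $W=0$, the factor $2$ in (\ref{cond1}) may be omitted.
\end{theorem}

\begin{remark}
Condition (c) does not involve $Q$, $R$ or the communication graph. Under Assumption~\ref{A1}, additional links may change the gain and the cost, but they cannot enlarge the tolerable coupling.
\end{remark}

\subsection{Simplified Conditions in Terms of the Laplacian Spectrum}

For fixed $\nu$, the inequalities (\ref{adm}) are LMIs, so $\mu$ can be found by bisection. In the most common cases this is unnecessary. Let $|\cL|$ denote the entrywise absolute value of $\cL$.

\begin{theorem}\label{th2}
The coupling radius satisfies $\rho(\cL)\le\mu\le\rho(|\cL|)$. Moreover, $\mu=\rho(\cL)$ in each of the following cases.
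\begin{enumerate}[(i)]
\item The coupling is identical.
\item The interconnection graph is bipartite.
\item The coupling is reciprocal. In this case $(I-\frac1{N+1}\one\one',\mu)$ is admissible.
\item No follower acts on the leader, and the coupling among the followers is reciprocal. In this case $(I,\mu)$ is admissible.
\end{enumerate}
\end{theorem}

The next corollary includes the setting of Theorem~1 of \citet{Cheng2015}.

\begin{corollary}\label{cor}
Let the coupling be reciprocal and the communication among the followers be undirected. Then Problem~\ref{prob} has a solution if and only if (\ref{LMI}) is feasible for $\nu=\lambda_{\max}(\cL)$. For any solution of this LMI, the gain
\[
K=-\frac{1+4\beta^2N}{\underline\lambda}\,R^{-1}B_1'Y^{-1}
\]
guarantees
\[
\sup_\Xi\cJ(u)\le\frac{\bar\lambda}{\underline\lambda}\max\{2N+2,\,1+4\beta^2N\}\sum_{i=1}^Ne_i(0)'Y^{-1}e_i(0).
\]
\end{corollary}

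\begin{remark}
The matrix $W$ is introduced because a weighting suited to the physical graph need not suit the communication graph. Take a chain of five followers pinned at the first one, $S=I-\frac16\one\one'$ and $y=[18\ 22\ 25\ 27\ 28]'$. Then $y'SHy=-6$, so the feedback can increase $e'(S\otimes X)e$. The proof of Theorem~\ref{th1} corrects this function only in the variables $B'Xe_i$, on which the control acts directly. Sufficient gain then absorbs the effect of the correction, with no loss in the tolerable coupling.
\end{remark}

\subsection{Comparison with Optimal Causal Control}

For $\theta\ge1$, let $\theta\Xi=\{\theta\varphi\colon\varphi\in\Xi\}$, and define
\begin{align*}
\cJ^{\rm prot}&=\inf_K\ \sup_{|e(0)|\le1}\ \sup_\Xi\cJ(u),\\
\cJ^{\rm opt}(\theta)&=\sup_{|e(0)|\le1}\ \inf_{\text{causal strategies}}\ \sup_{\theta\Xi}\cJ(u).
\end{align*}

\begin{theorem}\label{th3}
For every $\theta>1$ there is a constant $\kappa$, depending only on $\theta$, on $n$ and on the two graphs with their weights and labels, such that
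\begin{equation}\label{ratio}
\cJ^{\rm opt}(1)\le\cJ^{\rm prot}\le\kappa\,\cJ^{\rm opt}(\theta)
\end{equation}
for all $A,B_1,B_2,C,Q,R$. In case (iv) of Theorem~\ref{th2}, with undirected communication among the followers, one can take
\begin{equation}\label{kappa}
\kappa=\frac{\bar\lambda}{\underline\lambda}\cdot\frac{\theta^2}{\theta^2-1}.
\end{equation}
\end{theorem}

\begin{remark}
Condition (c) is strict. Hence, if Problem~\ref{prob} is solvable, then $\cJ^{\rm opt}(\theta)$ is finite for $\theta$ close to one. For general graphs the proof gives $\kappa=k(kn^2)^{2n^2}$, where $k$ depends on $\theta$ and the graphs. This establishes uniformity in the subsystem data, but is too large for numerical use.
\end{remark}

\subsection{Comparison with the Coupled LMI Condition}

The bound (\ref{bound}) is explicit but not optimized. For a given gain $K$, let
\begin{align*}
\mathcal A_K&=I_N\otimes A+H\otimes B_1K,\qquad\mathcal B=\cP\otimes B_2,\\
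\mathcal Q_K&=\bar H\otimes Q+H'H\otimes K'RK ,
\end{align*}
and consider the following S-procedure LMI in $\cX\ge0$ and $\Theta_\ell\ge0$:
\begin{equation}\label{analysis}
\begin{bmatrix}
\mathcal A_K'\cX+\cX\mathcal A_K+\mathcal Q_K+\sum_\ell\Theta_\ell\otimes C'C&-\cX\mathcal B\\
-\mathcal B'\cX&-\diag[\Theta_1,\ldots,\Theta_q]\otimes I
\end{bmatrix}\le0 .
\end{equation}

We next recall the condition of \citet[Theorem~1]{Cheng2015}, which concerns identical coupling and undirected graphs with unit weights. Let $O$ be orthogonal with $O'HO=\diag[\lambda_1,\ldots,\lambda_N]$, and let $M=O'PO$. After a Schur complement, the condition asks for $Y>0$, $F$ and $\pi_i,\vartheta_i>0$ such that, for $i=1,\ldots,N$,
\begin{equation}\label{CU}
\begin{split}
AY+YA'&+\lambda_i(B_1F+F'B_1')+\lambda_i^2F'RF\\
&+\hat a_iB_2B_2'+Y(\lambda_iQ+\hat b_iC'C)Y<0,
\end{split}
\end{equation}
where $\hat a_i=M_{ii}^2/\pi_i+\sum_{j\ne i}M_{ij}^2/\vartheta_i$ and $\hat b_i=\pi_i+\sum_{j\ne i}\vartheta_j$. Their gain is $K=FY^{-1}$, and their cost bound is $e(0)'(I_N\otimes Y^{-1})e(0)$.

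\begin{theorem}\label{th4}
\begin{enumerate}[(i)]
\item Every solution of (\ref{analysis}) gives $\sup_\Xi\cJ(u)\le e(0)'\cX e(0)$. For the gain of Theorem~\ref{th1}, there is a solution with $\cX\le\chi(S+W)\otimes Y^{-1}$.
\item In the setting of (\ref{CU}), suppose that (\ref{CU}) holds. Then (\ref{analysis}) has a solution with $K=FY^{-1}$ and $\cX=I_N\otimes Y^{-1}$. Also, the same $Y$ solves (\ref{LMI}), for some $\tau$, with
\begin{equation}\label{gap}
\nu=\max\Big\{\mu,\ \frac{N_0+\sqrt{N_0N}}2\Big\},
\end{equation}
where $N_0$ is the number of followers physically coupled to the leader.
\end{enumerate}
\end{theorem}

Thus, once the leader has a physical neighbor, (\ref{CU}) requires $\gamma^*<2/\sqrt N$. The exact requirement is $\gamma^*<1/\lambda_{\max}(\cL)$, and $\lambda_{\max}(\cL)$ is at most twice the largest degree.

\section{The Computational Algorithm}\label{algorithm}

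The results above lead to the following procedure.
\begin{itemize}
\item Find $\mu$ from Theorem~\ref{th2} or by bisection in (\ref{adm}). Test (\ref{LMI}) with $\nu=\mu$. If it is infeasible, stop, since no causal controller solves the problem.
\item Choose an admissible pair $(S,\nu)$ for which (\ref{LMI}) is feasible, and compute $Y$ and $\beta$. Solve $W_0H+H'W_0=I$. Take for $W$ a nonnegative multiple of $W_0$ such that $(S+W)H+H'(S+W)>0$. Increase $c$, and then $\chi$, until (\ref{cond1}) and (\ref{cond2}) hold. Set $K=-cR^{-1}B_1'Y^{-1}$.
\item For this $K$, minimize $e(0)'\cX e(0)$ subject to (\ref{analysis}). If $e(0)$ is unknown, minimize $\|\cX\|$ or $\tr\cX$ instead.
\end{itemize}
The procedure returns a protocol whenever one exists. When (\ref{CU}) is also feasible, the closed-form bound (\ref{bound}) need not be the smaller of the two. The last step should then be run for both gains, and the better one kept. By Theorem~\ref{th4}, the resulting bound is no larger than either. We do not claim that the procedure minimizes the cost over all $K$.

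\section{Example}\label{example}

Consider $N+1$ subsystems coupled in an undirected ring with unit weights, where $N\ge3$ is odd. Let $b>0$ and
\[
A=\begin{bmatrix}0&1\\0&0\end{bmatrix},\quad
B_1=\begin{bmatrix}0\\1\end{bmatrix},\quad
B_2=\begin{bmatrix}b\\0\end{bmatrix},\quad C=I_2 .
\]
The pendulums of \citet{Cheng2015} are also coupled in a ring, but there the coupling enters through the control channel and $\gamma^*=0$. Here it does not.

Write $\hat Y=[y_{ij}]$. Apart from a positive term proportional to $\tau^{-1}$, the $(1,1)$ entry of (\ref{Hinf}) is
\[
y_{11}^2+(y_{12}+1)^2+\nu^2b^2-1 .
\]
Feasibility therefore requires $\nu b<1$. Conversely, if $\nu b<1$, then (\ref{Hinf}) holds with $y_{12}=-1$, $0<y_{11}<\sqrt{1-\nu^2b^2}$, $y_{22}>1/y_{11}$ and $\tau$ large.

The ring is bipartite and $\rho(\cL)=4$. By Theorems~\ref{th1} and~\ref{th2}, Problem~\ref{prob} is solvable if and only if $b<1/4$. This holds for every labelling of the edges and every communication graph satisfying Assumption~\ref{A1}. In contrast, (\ref{gap}) with $N_0=2$ shows that (\ref{CU}) requires $b<1/(1+\sqrt{N/2})$. Table~\ref{tab} evaluates the two expressions.

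\begin{table}[htbp]
\centering
\caption{Tolerable coupling strength $b$ for the ring. The last row is rounded up.}\label{tab}
\begin{tabular}{|l|c|c|c|c|}
\hline
$N$&21&199&1999&19999\\\hline
Exact threshold&0.25&0.25&0.25&0.25\\\hline
Upper bound on $b$ under (\ref{CU})&0.236&0.092&0.031&0.010\\\hline
\end{tabular}
\end{table}

\section{Conclusions}\label{conclusions}

Under Assumptions~\ref{A1} and~\ref{A2}, guaranteed cost tracking is possible exactly when the subsystem is stabilizable and $\mu\gamma^*<1$. A static consensus protocol attains this threshold, and no causal controller exceeds it. Such protocols are also near-optimal in cost, in the sense of Theorem~\ref{th3}.

Three restrictions remain. The necessity proof uses time-varying operators with memory, so it does not apply if the coupling is known to be memoryless or time-invariant. The IQC output matrices must agree up to the edge weights. Finally, we do not know whether the margin $\theta>1$, or the dependence of $\kappa$ on $n$, can be removed from Theorem~\ref{th3}.

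\section{Appendix}

\subsection{Proof of Lemma~\ref{lemIQC}}

For $v\in\mathbb R^N$, linearity gives $(v'\otimes I)\Phi_\ell=\varphi_\ell(\cdot,(v'\otimes I)e)$. Hence (\ref{IQC}) proves the first claim for $\Theta=vv'$, and summation proves it for all $\Theta\ge0$. Next, put
\[
\Delta=\nu^{-2}\qf{w}{S}-\qf{Ce}{S}.
\]
By (\ref{adm}), for arbitrary vectors $e,\Phi_1,\ldots,\Phi_q$ and $w$ as in (\ref{error}),
\begin{equation}\label{supply}
\nu^2\Delta\le\sum_\ell\big(\qf{\Phi_\ell}{S_\ell}-\qf{Ce}{S_\ell}\big).
\end{equation}
Integration gives (\ref{netIQC}).

\subsection{Proof of Lemma~\ref{lemdual}}

As $S,S_1,\ldots,S_q$ range over all symmetric matrices, the triples
\[
\Big(S,\ \ \diag[S_1,\ldots,S_q]-\cP'S\cP,\ \ \mu^2S-\sum_\ell S_\ell\Big)
\]
form a linear space. It contains no triple of positive definite matrices, since otherwise some $\nu<\mu$ would be admissible. By separation, it is orthogonal to a nonzero triple $(Z_0,Z,Z_1)$ of positive semidefinite matrices. Thus every diagonal block of $Z$ equals $Z_1$, and
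\[
\cP Z\cP'=\mu^2Z_1+Z_0 .
\]
If $Z_1=0$, then $Z=0$ and $Z_0=0$. Therefore $V_0=Z_1^{1/2}\ne0$.

Recall that $M_1M_1'\le M_2M_2'$ implies $M_1=M_2(M_2^+M_1)$ with $\|M_2^+M_1\|\le1$. Write $Z=FF'$, and let $F_\ell$ be the block rows of $F$. Since $F_\ell F_\ell'=V_0V_0'$, we have $F_\ell=V_0O_\ell$ with $\|O_\ell\|\le1$. Since $\mu^2V_0V_0'\le(\cP F)(\cP F)'$, we have $\mu V_0=\cP FO_0$ with $\|O_0\|\le1$. Setting $U_\ell=(O_\ell O_0)'$ gives $\sum_\ell P_\ell V_0U_\ell'=\mu V_0$.

So $\mu$ is an eigenvalue of the map $V\mapsto\sum_\ell P_\ell VU_\ell'$. It is then an eigenvalue of the adjoint map $V\mapsto\sum_\ell P_\ell'VU_\ell$, which proves (\ref{eig}).

\subsection{Proof of Lemma~\ref{lemlower}}

We first extract a trajectory of the adjoint system from the infeasibility of the LMI. The factorization of the dual variable is in the spirit of \citet{Rantzer1996}.

\begin{lemma}\label{lemcostate}
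Let $(A,B_1)$ be stabilizable and $\tau>0$. Suppose that $\cR_{\mu,\tau}(Y)<0$ has no solution $Y>0$. Then for every $\epsilon>0$ there exist $T>0$ and smooth functions $\psi,\eta_1,\eta_2$ on $[0,T]$ such that
\begin{gather}
-\dot\psi=A'\psi+C'\eta_1+\bar Q^{1/2}\eta_2,\qquad\mu\|B_2'\psi\|=1,\qquad|\psi(T)|\le\epsilon,\label{co1}\\
\|\eta_1\|^2+\tau\big(\|\eta_2\|^2+\|B'\psi\|^2\big)\le1+\epsilon .\label{co2}
\end{gather}
\end{lemma}

\noindent\emph{Proof.} Put $\hat C=[\sqrt\tau C'\ \ \bar Q^{1/2}]'$ and $\Psi=\mu^2\tau^{-1}B_2B_2'-BB'$. No symmetric $Y$ satisfies both $Y>0$ and
\[
\mathcal M(Y)=\begin{bmatrix}AY+YA'+\Psi&Y\hat C'\\\hat CY&-I\end{bmatrix}<0 .
\]
By separation, there are $Z=[Z_{ij}]\ge0$ and $Z_0\ge0$, not both zero, with $\tr Z\mathcal M(Y)\ge\tr Z_0Y$ for all symmetric $Y$. Hence
\[
A'Z_{11}+Z_{11}A+\hat C'Z_{21}+Z_{21}'\hat C=Z_0,\qquad\tr\Psi Z_{11}\ge\tr Z_{22}.
\]
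Here $Z_{11}\ne0$, since otherwise $Z$ and $Z_0$ would vanish. Write $Z_{11}=\Pi\Pi'$ with $\Pi$ of full column rank. Since $Z\ge0$, we can write $Z_{21}=\Omega\Pi'$ with $\Omega\Omega'\le Z_{22}$.

Let $F=A'\Pi+\hat C'\Omega$, so that $F\Pi'+\Pi F'=Z_0$. If $\Pi'x=0$, then $x'Z_0x=0$. It follows that $\Pi F'x=Z_0x=0$, and so $F'x=0$. Consequently $F=\Pi\Lambda$ for a square matrix $\Lambda$, and
\begin{gather}
A'\Pi+\hat C'\Omega=\Pi\Lambda,\qquad\Lambda+\Lambda'\ge0,\label{co3}\\
\mu^2\|B_2'\Pi\|_F^2\ge\tau\big(\|\Omega\|_F^2+\|B'\Pi\|_F^2\big).\label{co4}
\end{gather}

If $\Lambda x=\mathrm i\omega x$ with real $\omega$, then $x^*(\Lambda+\Lambda')x=0$, and so $\Lambda'x=-\mathrm i\omega x$. The space on which $\Lambda$ acts is therefore an orthogonal sum of two real invariant subspaces. On one of them $\Lambda$ is skew-symmetric, and on the other $-\Lambda$ is Hurwitz. Both sides of (\ref{co4}) are additive over this decomposition. After restriction to a suitable nonzero summand, (\ref{co3}) and (\ref{co4}) still hold, and either $\Lambda$ is skew-symmetric or $-\Lambda$ is Hurwitz.

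Moreover, $B_2'\Pi\ne0$. Otherwise (\ref{co4}) would give $\Omega=0$ and $B'\Pi=0$. Then $A'\Pi=\Pi\Lambda$ would contradict stabilizability, since the eigenvalues of $\Lambda$ have nonnegative real parts.

Let $y_i$ be the columns of $T^{-1/2}I$ in the skew-symmetric case, and of $(\Lambda+\Lambda')^{1/2}$ in the Hurwitz case. In both cases, as $T\to\infty$,
\[
\sum_i\int_0^Te^{-\Lambda t}y_iy_i'e^{-\Lambda't}dt\to I,\qquad e^{-\Lambda T}y_i\to0 .
\]
The functions $\psi_i=\Pi e^{-\Lambda t}y_i$ and $h_i=\Omega e^{-\Lambda t}y_i$ satisfy $-\dot\psi_i=A'\psi_i+\hat C'h_i$. By (\ref{co4}), the sum
\[
\sum_i\Big((1+\epsilon)\mu^2\|B_2'\psi_i\|^2-\tau\|h_i\|^2-\tau\|B'\psi_i\|^2-\frac{1+\epsilon}{\epsilon^2}|\psi_i(T)|^2\Big)
\]
has a limit of at least $\epsilon\mu^2\|B_2'\Pi\|_F^2>0$. For large $T$, one of its terms is therefore positive. Scale the corresponding pair $(\psi,h)$ so that $\mu\|B_2'\psi\|=1$, and write $h=[\tau^{-1/2}\eta_1'\ \ \eta_2']'$. This gives (\ref{co1}) and (\ref{co2}). \hfill$\Box$

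\medskip
We now prove (\ref{lower1}). We may assume that $\bar J=\sup_\Xi\cJ(u)<\infty$. For an interval $I$, put
\[
J(I)=\int_I\big(|\bar Q^{1/2}e|^2+|R^{1/2}u|^2\big)dt .
\]
Then $J([0,\infty))\le\bar J$. By (\ref{IQC}) and (\ref{error}), the $L_2$ norms of $e$, $u$, $w$ and $\dot e$ are bounded uniformly over $\Xi$. Since $|e(t)|^2\le|e(0)|^2+2\|e\|\|\dot e\|$, there is a constant $\bar e$ such that $|e(t)|\le\bar e$ for all $t$ and all $\varphi\in\Xi$.

Let $v_1,\ldots,v_N$ be the columns of $V$, so that $\sum_j|v_j|^2=1$. Put $\zeta_j=(v_j'\otimes I)e$ and $\hat u_j=(v_j'\otimes I)u$. A superscript $0$ refers to the response to $\varphi=0$. Fix $T_0>0$, let $I_0=[0,T_0)$, and define $\alpha_0\ge0$ by
\[
\alpha_0^2=\int_{I_0}\qf{Ce^0}{VV'}\,dt=\sum_j\int_{I_0}|C\zeta_j^0|^2dt .
\]
Since $T_0$ is arbitrary, it suffices to prove
\begin{equation}\label{claim}
\bar J\ge J^0(I_0)+\tau\alpha_0^2 .
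\end{equation}
This is clear if $\tau\alpha_0=0$, so assume that $\tau\alpha_0>0$.

\emph{Step 1: a family of operators.} Fix an integer $L\ge1$ and $\epsilon\in(0,1)$, and take $T,\psi,\eta_1,\eta_2$ from Lemma~\ref{lemcostate}. Let $I_1,\ldots,I_L$ be consecutive intervals following $I_0$. Each $I_k$ consists of $N$ slots $I_{kj}=[t_{kj},t_{kj}+T)$. On $I_{kj}$, the functions $\psi,\eta_1,\eta_2$ are evaluated at $t-t_{kj}$. Let $\hat\eta=\eta_1/\|\eta_1\|$, with $\hat\eta=0$ if $\eta_1=0$.

Given signs $\sigma_{kj}=\pm1$, define the linear functionals
\[
f_{0j}(y)=\frac1{\alpha_0}\int_{I_0}(C\zeta_j^0)'Cy\,dt,\qquad
f_{kj}(y)=\sigma_{kj}\int_{I_{kj}}\hat\eta'Cy\,dt\quad(k\ge1).
\]
By the Cauchy--Schwarz inequality, $\sum_jf_{kj}(y)^2\le\int_{I_k}|Cy|^2dt$ for every $k\ge0$. Define
\begin{equation}\label{bad}
\varphi_\ell(t,y)=-\sigma_{kj}\,\mu B_2'\psi\sum_{i=1}^N(U_\ell)_{ji}\,f_{k-1,i}(y),\qquad t\in I_{kj},
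\end{equation}
and let $\varphi_\ell(t,y)=0$ outside $I_1\cup\dots\cup I_L$. These operators are linear and causal. Since $\mu\|B_2'\psi\|=1$ and $\|U_\ell\|\le1$,
\[
\int_{I_k}|\varphi_\ell(t,y)|^2dt\le\int_{I_{k-1}}|Cy|^2dt .
\]
Hence $\varphi\in\Xi$ for every choice of signs.

Choose the signs independently and uniformly, and let $\mathbb E$ denote the resulting finite average. By causality of the strategy, $(e,u)=(e^0,u^0)$ on $I_0$. Also, the operators before time $t_{kj}$ do not depend on $\sigma_{kj}$, so neither does $e(t_{kj})$. Therefore
\begin{equation}\label{zero}
\mathbb E\big[\sigma_{kj}\zeta_j(t_{kj})\big]=0 .
\end{equation}

\emph{Step 2: a recursion valid for every input.} Put $\alpha_k=\sum_jf_{kj}(\zeta_j)$. For $k=0$ this agrees with the earlier definition. On $I_{kj}$, equations (\ref{error}) and (\ref{bad}) give
\[
\dot\zeta_j=A\zeta_j-B_1\hat u_j+\sigma_{kj}b_{kj}\,\mu B_2B_2'\psi,
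\]
where
\[
b_{kj}=\sum_{\ell,i}(U_\ell)_{ji}\,f_{k-1,i}\big((v_j'P_\ell\otimes I)e\big).
\]
Column $i$ of (\ref{eig}) reads $\sum_{\ell,j}(U_\ell)_{ji}P_\ell'v_j=\mu v_i$. Hence $\sum_jb_{kj}=\mu\alpha_{k-1}$. By (\ref{co1}), on $I_{kj}$ we have
\[
\frac{d}{dt}\psi'\zeta_j=-\eta_1'C\zeta_j-\eta_2'\bar Q^{1/2}\zeta_j-\psi'BR^{1/2}\hat u_j+\sigma_{kj}b_{kj}\,\mu|B_2'\psi|^2 .
\]
Integrate over $I_{kj}$, multiply by $\sigma_{kj}$ and sum over $j$. The result is
\begin{equation}\label{rec}
\begin{split}
\alpha_{k-1}={}&\|\eta_1\|\alpha_k+\sum_j\sigma_{kj}\int_{I_{kj}}\big(\eta_2'\bar Q^{1/2}\zeta_j+\psi'BR^{1/2}\hat u_j\big)dt\\
&+\sum_j\sigma_{kj}\psi(T)'\zeta_j(t_{kj}+T)-\sum_j\sigma_{kj}\psi(0)'\zeta_j(t_{kj}).
\end{split}
\end{equation}

\emph{Step 3: averaging.} Put $d=(\|\eta_2\|^2+\|B'\psi\|^2)^{1/2}$. The first sum in (\ref{rec}) has modulus at most $d\sum_j|v_j|J(I_{kj})^{1/2}\le d\,J(I_k)^{1/2}$. The second has modulus at most $\epsilon\sqrt N\bar e$. The third has zero mean by (\ref{zero}). Let $\bar\alpha_k=|\mathbb E\alpha_k|$ and $\bar J_k=\mathbb EJ(I_k)$. Using (\ref{co2}), we obtain
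\begin{align*}
\bar\alpha_{k-1}&\le\|\eta_1\|\bar\alpha_k+d\,\bar J_k^{1/2}+\epsilon\sqrt N\bar e\\
&\le\sqrt{1+\epsilon}\,\big(\bar\alpha_k^2+\bar J_k/\tau\big)^{1/2}+\epsilon\sqrt N\bar e .
\end{align*}
For $k\ge1$ we also have $|\alpha_k|\le\delta\sum_j|v_j|J(I_{kj})^{1/2}\le\delta J(I_k)^{1/2}$, where $\delta=\|C\bar Q^{-1/2}\|$. Thus $\bar\alpha_k^2\le\delta^2\bar J_k\le\delta^2\bar J$. Squaring the last display gives
\[
\bar\alpha_{k-1}^2\le\bar\alpha_k^2+\bar J_k/\tau+c_*\epsilon,
\]
where $c_*$ depends only on $\bar J,\bar e,\delta,\tau$ and $N$.

Since $\sum_{k=1}^L\bar J_k\le\bar J-J^0(I_0)$, some index $k\ge1$ has $\bar J_k\le\bar J/L$. Summing up to this index yields
\[
\alpha_0^2\le\frac{\delta^2\bar J}{L}+\frac{\bar J-J^0(I_0)}\tau+Lc_*\epsilon .
\]
Let $\epsilon\to0$ and then $L\to\infty$. This proves (\ref{claim}), and hence (\ref{lower1}).

Finally, $VV'\le I$, so the integrand in (\ref{lower1}) is at least
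\[
\sum_j\big((\zeta_j^0)'(\bar Q+\tau C'C)\zeta_j^0+(\hat u_j^0)'R\hat u_j^0\big).
\]
Since $\dot\zeta_j^0=A\zeta_j^0-B_1\hat u_j^0$, the integral of the $j$th term is at least the optimal linear quadratic cost $\zeta_j(0)'X_\tau\zeta_j(0)$. Summation gives (\ref{lower2}).

\subsection{Proof of Theorem~\ref{th1}}

A protocol defines a causal strategy, so (a) implies (b).

Suppose that (b) holds. The choice $\varphi=0$ shows that the linear quadratic cost can be made finite from every initial state. As $\bar Q>0$, the pair $(A,B_1)$ is stabilizable. Choose $e(0)$ with $(V'\otimes C)e(0)\ne0$, and a strategy with finite worst-case cost. By continuity of $e^0$, we have $\int_0^\infty\qf{Ce^0}{VV'}dt>0$. If (c) failed, (\ref{lower1}) would hold for every $\tau>0$, and the worst-case cost would be infinite. Hence (b) implies (c).

Suppose that (c) holds. Since (\ref{LMI}) is strict, it is feasible for some $\nu>\mu$, and this $\nu$ belongs to an admissible pair $(S,\nu)$. Since $-H$ is Hurwitz, $W_0H+H'W_0=I$ has a solution $W_0>0$. A large multiple $W$ of $W_0$ makes $(S+W)H+H'(S+W)$ positive definite. Taking first $c$ and then $\chi$ large gives (\ref{cond1}) and (\ref{cond2}). It remains to prove (\ref{bound}), which implies (a).

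Let $z=B'Xe$. The closed loop satisfies
\begin{equation}\label{closed}
\dot e=Ae-c(H\otimes B)z+B_2w,\qquad u'(I_N\otimes R)u=c^2\qf{z}{H'H}.
\end{equation}
Consider the Lyapunov function $\cV=\cV_0+\cV_1$, where
\[
\cV_0=e'(S\otimes X)e,\qquad\cV_1=z'(W\otimes\Gamma^+)z .
\]
We have $X\cR_{\nu,\tau}(Y)X<0$ and
\[
2e'(S\otimes XB_2)w\le\frac{\nu^2}\tau\qf{B_2'Xe}{S}+\frac\tau{\nu^2}\qf{w}{S}.
\]
With $\Delta$ as in (\ref{supply}), these inequalities give
\begin{equation}\label{V0}
\dot\cV_0\le-\qf{\bar Q^{1/2}e}{S}+\qf{z}{S}-c\qf{z}{SH+H'S}+\tau\Delta .
\end{equation}

The range of $\Gamma$ equals that of $B'$, so $\Gamma^+\Gamma z=z$. Therefore
\[
\dot\cV_1=-c\qf{z}{WH+H'W}+2z'(W\otimes I)f,\qquad f=\Gamma^+B'X(Ae+B_2w).
\]
By the definition of $\beta$, and since $\qf{Ce}{S}\le\delta^2\qf{\bar Q^{1/2}e}{S}$,
\[
\qf{f}{S}\le\beta^2\Big(\qf{\bar Q^{1/2}e}{S}+\frac{\qf{w}{S}}{\nu^2\delta^2}\Big)\le\beta^2\Big(2\qf{\bar Q^{1/2}e}{S}+\frac\Delta{\delta^2}\Big).
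\]
Also $|z'(W\otimes I)f|^2\le\qf{z}{WS^{-1}W}\qf{f}{S}$. It follows that
\begin{equation}\label{V1}
\dot\cV_1\le-c\qf{z}{WH+H'W}+4\beta^2\qf{z}{WS^{-1}W}+\frac12\qf{\bar Q^{1/2}e}{S}+\frac\Delta{4\delta^2}.
\end{equation}
Add (\ref{V0}) and (\ref{V1}), and apply (\ref{cond1}) and (\ref{cond2}). With $\hat\tau=\chi\big(\tau+\frac1{4\delta^2}\big)$, we obtain
\begin{equation}\label{diss}
\chi\dot\cV+e'(\bar H\otimes Q)e+u'(I_N\otimes R)u\le\hat\tau\Delta .
\end{equation}

By Lemma~\ref{lemIQC}, $\int_0^t\Delta\,ds\le0$. As $\cV\ge0$, integration gives $\cJ(u)\le\chi\cV(e(0))$. Since $X^{1/2}B\Gamma^+B'X^{1/2}$ is an orthogonal projection, $XB\Gamma^+B'X\le X$. This proves (\ref{bound}). If $W=0$, then (\ref{V1}) is not needed, and $\chi\underline\lambda S\ge\bar H$ suffices for (\ref{diss}) with $\hat\tau=\chi\tau$.

\subsection{Proof of Theorem~\ref{th2} and Corollary~\ref{cor}}

The lower bound was noted after (\ref{adm}). For the upper bound, let $Z=E'V\ne0$. By (\ref{eig}), $\sum_\ell\cL_\ell'ZU_\ell=\mu Z$. Let $y$ be the vector of Euclidean norms of the rows of $Z$. Since $\sum_\ell|\cL_\ell|=|\cL|$, we get $\mu y\le|\cL|'y$ entrywise. Iteration and Gelfand's formula give $\mu\le\rho(|\cL|)$.

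In case (i), let $\nu>\rho(P)$. Then $S=\sum_{k\ge0}\nu^{-2k}(P')^kP^k$ and $S_1=P'SP$ satisfy (\ref{adm}). In case (ii), $|\cL|$ is similar to $\cL$ through a diagonal matrix of signs.

In case (iii), take $S=(EE')^{-1}=I-\frac1{N+1}\one\one'$. Then $G_\ell=SP_\ell=SE\cL_\ell E'S$ is symmetric and positive semidefinite. In case (iv), $P_\ell$ is the follower block of $\cL_\ell$, and $G_\ell=SP_\ell$ has the same properties with $S=I$. In both cases $\sum_\ell G_\ell=SP\le\rho(P)S$. For $y=\sum_\ell P_\ell y_\ell$, the Cauchy--Schwarz inequality gives
\[
y'Sy=\sum_\ell y'G_\ell y_\ell\le\big(\rho(P)\,y'Sy\big)^{1/2}\Big(\sum_\ell y_\ell'G_\ell y_\ell\Big)^{1/2}.
\]
Hence (\ref{adm}) holds with $\nu=\rho(P)$ and $S_\ell=\rho(P)G_\ell$. This proves the theorem.

For the corollary, take $S$ from case (iii) and $W=I-S$. Then
\[
\frac1{N+1}I\le S\le I,\qquad WS^{-1}W=\frac N{N+1}\one\one'\le NI .
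\]
Let $c=(1+4\beta^2N)/\underline\lambda$ and $\chi=(\bar\lambda/\underline\lambda)\max\{2N+2,1+4\beta^2N\}$. Then (\ref{cond1}) holds. Also $cH\ge S+4\beta^2WS^{-1}W$ and $cH\ge c^2H^2/\chi$, which together give (\ref{cond2}). Theorem~\ref{th1} now applies.

\subsection{Proof of Theorem~\ref{th3}}

The constant $\beta$ depends on the subsystem, so Theorem~\ref{th1} alone does not give a uniform bound. The following lemma provides a different choice of $c$.

\begin{lemma}\label{lemgain}
Let $A_0\in\mathbb R^{n\times n}$ satisfy $D=-(A_0+A_0')>0$, let $B\in\mathbb R^{n\times p}$, and put
\[
G_c(s)=\sqrt c\,B'(sI-A_0+cBB')^{-1}D^{1/2}.
\]
For all $c_0>0$ and $\epsilon\in(0,1]$, there is $c\in[c_0,\,c_0(2n^2/\epsilon)^{2n^2}]$ with $\|G_c\|_\infty^2\le\epsilon$.
\end{lemma}

\noindent\emph{Proof.} The matrix $A_0-cBB'$ is Hurwitz. Define
\[
\mathbf F=-A_0'\otimes I_n-I_n\otimes A_0',\quad\mathbf B=[B\otimes I_n\ \ \ I_n\otimes B],\quad\mathbf D=\mathbf F+\mathbf F'>0 .
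\]
Given a real $\omega$ and $v\in\mathbb C^p$, let $x=\sqrt c\,(\mathrm i\omega I-A_0'+cBB')^{-1}Bv$. Then $D^{1/2}x$ is the transpose of $G_c(\mathrm i\omega)$ applied to $v$. The frequency cancels in the equation for $\xi=x\otimes\bar x$:
\[
(\mathbf F+c\mathbf B\mathbf B')\xi=\sqrt c\,\mathbf By,\qquad y=\begin{bmatrix}v\otimes\bar x\\x\otimes\bar v\end{bmatrix}.
\]
Moreover, $\xi^*\mathbf D\xi=2|x|^2|D^{1/2}x|^2$ and $|y|^2=2|x|^2|v|^2$. Hence $\|G_c\|_\infty\le\|\mathbf G_c\|$, where
\[
\mathbf G_c=\sqrt c\,\mathbf D^{1/2}(\mathbf F+c\mathbf B\mathbf B')^{-1}\mathbf B .
\]

Let $\mathbf L=\mathbf B'\mathbf F^{-1}\mathbf B$. Then $\mathbf L+\mathbf L'=(\mathbf F^{-1}\mathbf B)'\mathbf D(\mathbf F^{-1}\mathbf B)\ge0$, and $\mathbf G_c=\sqrt c\,\mathbf D^{1/2}\mathbf F^{-1}\mathbf B(I+c\mathbf L)^{-1}$. Therefore
\begin{align*}
\|\mathbf G_c\|_F^2&=c\tr\Big((\mathbf L+\mathbf L')\big[(I+c\mathbf L)'(I+c\mathbf L)\big]^{-1}\Big)\\
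&\le c\tr\big((\mathbf L+\mathbf L')(I+c^2\mathbf L'\mathbf L)^{-1}\big)\le\sum_i\frac{2cs_i}{1+c^2s_i^2}.
\end{align*}
Here $s_i$ are the nonzero singular values of $\mathbf L$, and the last trace is evaluated in a basis of right singular vectors.

The sum has at most $n^2$ terms. The $i$th term exceeds $\epsilon/n^2$ only if $|\log(cs_i)|<\log(2n^2/\epsilon)$. Thus at most $n^2$ open intervals of values of $\log c$ are excluded, each of length $2\log(2n^2/\epsilon)$. They cannot cover a closed interval of length $2n^2\log(2n^2/\epsilon)$. \hfill$\Box$

\medskip
The first inequality in (\ref{ratio}) is immediate. For the second, assume that $\cJ^{\rm opt}(\theta)<\infty$.

\emph{Step 1: choice of $Y$.} Replacing $\Xi$ by $\theta\Xi$ amounts to multiplying the weights $a_{ij}$ by $\theta$. This replaces $\mu$ by $\theta\mu$ and leaves $V$ unchanged. By Theorem~\ref{th1}, $(A,B_1)$ is stabilizable, and the set $\mathcal T$ of those $\tau>0$ for which $\cR_{\theta\mu,\tau}(Y_1)<0$ has a solution $Y_1>0$ is nonempty. Let $\tau_*=\inf\mathcal T$. Lemma~\ref{lemlower} applies for $\tau=0$ and for $0<\tau<\tau_*$. By continuity,
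\[
\cJ^{\rm opt}(\theta)\ge\|V\|^2\|X_{\tau_*}\|.
\]

Let $0<\nu_1<\theta\mu$ and $r=\nu_1^2/(\theta\mu)^2$. For $\tau\in\mathcal T$, put $Y=rY_1+(1-r)X_\tau^{-1}$. Since $\cR_{0,\tau}(X_\tau^{-1})=0$, convexity gives
\[
\cR_{\nu_1,\tau}(Y)\le r\,\cR_{\theta\mu,\tau}(Y_1)<0,\qquad Y^{-1}\le\frac{X_\tau}{1-r}.
\]
Letting $\tau\to\tau_*$ within $\mathcal T$, we obtain
\begin{equation}\label{infY}
\inf\big\{\|Y^{-1}\|\colon(Y,\tau)\text{ solves (\ref{LMI}) for }\nu=\nu_1\big\}\le\frac{\cJ^{\rm opt}(\theta)}{(1-r)\|V\|^2}.
\end{equation}

\emph{Step 2: the special case.} In case (iv), $\mu$ is an eigenvalue of $P=P'$, with a unit eigenvector $v$. We may take $U_\ell=I$ and $V=[v\ 0\ \ldots\ 0]$ in (\ref{eig}), so $\|V\|=1$. For undirected communication, Theorem~\ref{th1} applies with $\nu=\mu$, $S=I$, $W=0$, $c=1/\underline\lambda$ and $\chi=\bar\lambda/\underline\lambda$. Then (\ref{bound}) and (\ref{infY}) with $\nu_1=\mu$ give (\ref{kappa}).

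\emph{Step 3: general graphs.} Fix $\mu<\nu<\nu_1<\theta\mu$ and an admissible pair $(S,\nu)$, all depending only on $\theta$ and the graphs. Let $W_0H+H'W_0=I$ and $c_0=\max\{1,2\|W_0\|\}$. The positive constants $k_1,\ldots,k_6$ below depend only on $\theta$ and the graphs.

Let $Y>0$ satisfy $\cR_{\nu_1,\tau}(Y)<0$, and let $K=-cR^{-1}B_1'Y^{-1}$ with $c\ge c_0$. Change the subsystem coordinates so that $Y=I$. In these coordinates, $|e(0)|^2$ is the original value of $e(0)'(I_N\otimes Y^{-1})e(0)$. Put $A_0=A-\frac12BB'$. Then
\begin{equation}\label{D}
D=-(A_0+A_0')>\bar Q+\tau C'C+\frac{\nu_1^2}\tau B_2B_2' .
\end{equation}
All signal norms below are taken over an arbitrary finite interval $[0,t]$.

From (\ref{closed}),
\begin{align*}
\frac d{dt}\qf{e}{S}\le{}&-\qf{D^{1/2}e}{S}+\qf{z}{S}-c\qf{z}{SH+H'S}\\
&+\frac\nu{\nu_1}\Big(\frac{\nu_1^2}\tau\qf{B_2'e}{S}+\frac\tau{\nu^2}\qf{w}{S}\Big).
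\end{align*}
By (\ref{netIQC}) and (\ref{D}), the integral of the expression in parentheses is at most that of $\qf{D^{1/2}e}{S}$. Since $\nu<\nu_1$ and $c\ge1$,
\begin{equation}\label{s1}
\|D^{1/2}e\|^2\le k_1\big(|e(0)|^2+c\|z\|^2\big).
\end{equation}

Next, define $\hat e$ and $\hat z$ by
\[
\dot{\hat e}=(A_0-cBB')\hat e+B_2w,\qquad\hat e(0)=0,\qquad\hat z=B'\hat e .
\]
By (\ref{D}), $\|D^{-1/2}B_2\|^2\le\tau/\nu_1^2$ and $\tau C'C\le D$. Hence (\ref{netIQC}) gives $\|D^{-1/2}B_2w\|^2\le k_2\|D^{1/2}e\|^2$, and therefore
\begin{equation}\label{s2}
c\|\hat z\|^2\le k_2\|G_c\|_\infty^2\|D^{1/2}e\|^2 .
\end{equation}

The differences $\tilde e=e-\hat e$ and $\tilde z=z-\hat z=B'\tilde e$ satisfy
\[
\dot{\tilde e}=A\tilde e-c(H\otimes B)\tilde z+\Big(\big((c+\tfrac12)I-cH\big)\otimes B\Big)\hat z .
\]
Since $A+A'\le BB'$ and $c\ge c_0$,
\[
\frac d{dt}\qf{\tilde e}{W_0}\le-\frac c2|\tilde z|^2+k_3c|\tilde z||\hat z|\le-\frac c4|\tilde z|^2+k_3^2c|\hat z|^2 .
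\]
Integrating and using $z=\tilde z+\hat z$, we obtain
\begin{equation}\label{s3}
c\|z\|^2\le k_4\big(|e(0)|^2+c\|\hat z\|^2\big).
\end{equation}

Choose $c$ by Lemma~\ref{lemgain} with $\epsilon=\min\{1,(2k_1k_2k_4)^{-1}\}$. Then (\ref{s1})--(\ref{s3}) give $\|D^{1/2}e\|^2+c\|z\|^2\le k_5|e(0)|^2$ for every $t$. The cost over $[0,t]$ is at most $(\bar\lambda/\underline\lambda)\|D^{1/2}e\|^2+\|H\|^2c^2\|z\|^2$. In the original coordinates, this yields
\[
\sup_\Xi\cJ(u)\le k_6\,(2n^2/\epsilon)^{2n^2}\,e(0)'(I_N\otimes Y^{-1})e(0).
\]
The gain does not depend on $e(0)$. Together with (\ref{infY}) and $\|V\|^2\ge1/N$, this proves (\ref{ratio}).

\subsection{Proof of Theorem~\ref{th4}}

(i) Inequality (\ref{analysis}) states that, for all vectors $e,\Phi_1,\ldots,\Phi_q$ and $w$ as in (\ref{error}),
\begin{equation}\label{form}
2e'\cX(\mathcal A_Ke+B_2w)+e'\mathcal Q_Ke\le\sum_\ell\big(\qf{\Phi_\ell}{\Theta_\ell}-\qf{Ce}{\Theta_\ell}\big).
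\end{equation}
Integration and Lemma~\ref{lemIQC} give the cost bound. The derivations of (\ref{supply}) and (\ref{diss}) are algebraic and hold for all such vectors. They imply (\ref{form}) with
\[
\cX=\chi(S\otimes X+W\otimes XB\Gamma^+B'X),\qquad\Theta_\ell=\hat\tau\nu^{-2}S_\ell .
\]

(ii) For vectors $y_i,\xi_i$ of equal dimension, apply Young's inequality to $2M_{ij}y_i'\xi_j$, with weight $\pi_i$ if $j=i$ and $\vartheta_i$ otherwise. This gives
\begin{equation}\label{young}
2\sum_{i,j}M_{ij}y_i'\xi_j\le\sum_i\big(\hat a_i|y_i|^2+\hat b_i|\xi_i|^2\big).
\end{equation}
Put $\varepsilon=(O'\otimes I)e$, $\xi=(O'\otimes I)\Phi_1$ and $y_i=-B_2'Y^{-1}\varepsilon_i$. Evaluate the quadratic form (\ref{CU}) at $Y^{-1}\varepsilon_i$, sum over $i$ and use (\ref{young}). The result is (\ref{form}) with $\cX=I_N\otimes Y^{-1}$ and $\Theta_1=O\diag[\hat b_1,\ldots,\hat b_N]O'$.

Next, let $\hat\mu$ be the largest eigenvalue of $(P+P')/2$, and let $y$ be a unit vector with $y'My=\hat\mu$. Put $\hat a=\sum_i\hat a_iy_i^2$ and $\tau=\sum_i\hat b_iy_i^2$. Inequality (\ref{young}) with $\xi=(\hat\mu/\tau)y$ gives $\hat a\ge\hat\mu^2/\tau$. Completing the square shows that
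\[
\lambda_i(B_1F+F'B_1')+\lambda_i^2F'RF\ge-BB',
\]
and also $\lambda_iQ\ge\bar Q$. Averaging (\ref{CU}) with the weights $y_i^2$ therefore gives $\cR_{\hat\mu,\tau}(Y)<0$.

It remains to show that $\hat\mu$ is at least the value in (\ref{gap}). Since $\mu=\lambda_{\max}(\cL)$ is a real eigenvalue of $P$, we have $\hat\mu\ge\mu$. Also, $P$ is the sum of the follower block of $\cL$, which is positive semidefinite, and $\one a_0'$, where $a_0=[a_{01}\ \ldots\ a_{0N}]'$. Hence
\[
\hat\mu\ge\lambda_{\max}\Big(\frac{\one a_0'+a_0\one'}2\Big)=\frac{\one'a_0+|\one||a_0|}2=\frac{N_0+\sqrt{N_0N}}2 .
\]

\begin{thebibliography}{99}

\bibitem[Cheng and Ugrinovskii(2015a)]{Cheng2015}
Cheng, Y., and Ugrinovskii, V. (2015a). Leader-follower tracking control with guaranteed consensus performance for interconnected systems with linear dynamic uncertain coupling. \emph{International Journal of Control}. arXiv:1502.04205.

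\bibitem[Cheng and Ugrinovskii(2015b)]{Cheng2015b}
Cheng, Y., and Ugrinovskii, V. (2015b). Gain-scheduled leader-follower tracking control for interconnected parameter varying systems. arXiv:1501.06032.

\bibitem[Cheng et~al.(2013)]{Cheng2013}
Cheng, Y., Ugrinovskii, V., and Wen, G. (2013). Guaranteed cost tracking for uncertain coupled multi-agent systems using consensus over a directed graph. \emph{Australian Control Conference}. arXiv:1309.0365.

\bibitem[Kokotovi\'c et~al.(1986)]{Kokotovic1986}
Kokotovi\'c, P., Khalil, H.~K., and O'Reilly, J. (1986). \emph{Singular Perturbation Methods in Control: Analysis and Design}. Academic Press.

\bibitem[Li et~al.(2012)]{Li2012}
Li, Z., Duan, Z., Xie, L., and Liu, X. (2012). Distributed robust control of linear multi-agent systems with parameter uncertainties. \emph{International Journal of Control}, 85. arXiv:1109.3781.

\bibitem[Massioni and Verhaegen(2009)]{Massioni2009}
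Massioni, P., and Verhaegen, M. (2009). Distributed control for identical dynamically coupled systems: A decomposition approach. \emph{IEEE Transactions on Automatic Control}, 54, 124--135.

\bibitem[Megretski and Treil(1993)]{Megretski1993}
Megretski, A., and Treil, S. (1993). Power distribution inequalities in optimization and robustness of uncertain systems. \emph{Journal of Mathematical Systems, Estimation, and Control}, 3, 301--319.

\bibitem[Olfati-Saber et~al.(2007)]{Olfati2007}
Olfati-Saber, R., Fax, J.~A., and Murray, R.~M. (2007). Consensus and cooperation in networked multi-agent systems. \emph{Proceedings of the IEEE}, 95, 215--233.

\bibitem[Packard and Doyle(1993)]{Packard1993}
Packard, A., and Doyle, J. (1993). The complex structured singular value. \emph{Automatica}, 29, 71--109.

\bibitem[Rantzer(1996)]{Rantzer1996}
Rantzer, A. (1996). On the Kalman--Yakubovich--Popov lemma. \emph{Systems \& Control Letters}, 28, 7--10.

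\bibitem[Ren and Beard(2005)]{Ren2005}
Ren, W., and Beard, R.~W. (2005). Consensus seeking in multiagent systems under dynamically changing interaction topologies. \emph{IEEE Transactions on Automatic Control}, 50, 655--661.

\bibitem[Savkin and Petersen(1995)]{Savkin1995}
Savkin, A.~V., and Petersen, I.~R. (1995). Nonlinear versus linear control in the absolute stabilizability of uncertain systems with structured uncertainty. \emph{IEEE Transactions on Automatic Control}, 40, 122--127.

\bibitem[Shalit and Shamovich(2025)]{Shalit2025}
Shalit, O., and Shamovich, E. (2025). A spectral radius for matrices over an operator space. arXiv:2501.01325.

\bibitem[Shamma(1994)]{Shamma1994}
Shamma, J.~S. (1994). Robust stability with time-varying structured uncertainty. \emph{IEEE Transactions on Automatic Control}, 39, 714--724.

\bibitem[Trentelman et~al.(2013)]{Trentelman2013}
Trentelman, H.~L., Takaba, K., and Monshizadeh, N. (2013). Robust synchronization of uncertain linear multi-agent systems. \emph{IEEE Transactions on Automatic Control}, 58, 1511--1523.

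\bibitem[Turan et~al.(2021)]{Turan2021}
Turan, M.~S., Xu, L., and Ferrari-Trecate, G. (2021). On consensusability of linear interconnected multi-agent systems and simultaneous stabilization. \emph{IEEE Transactions on Control of Network Systems}. arXiv:2010.10632.

\bibitem[Zelazo and B\"urger(2017)]{Zelazo2017}
Zelazo, D., and B\"urger, M. (2017). On the robustness of uncertain consensus networks. \emph{IEEE Transactions on Control of Network Systems}, 4. arXiv:1408.4471.

\end{thebibliography}

\end{document}
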